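\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\\[2mm]}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tz}{\widetilde{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Conv}{\mathrm{Conv}}
\newcommand{\tr}{\mathrm{tr}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{The Regret of Exponential Weights\\ on Matroids, Rankings and Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Audibert, Bubeck, and Lugosi built a set of actions of size $m$ on which exponential weights ({\sc exp2}) is worse than mirror descent by a factor $\sqrt m$. We ask on which action sets this happens. For every action set we determine the asymptotic regret of {\sc exp2}, exactly under full information and within a factor $\sqrt2$ under semi-bandit feedback. The three standard examples behave in three different ways. On $m$-sets, and on every matroid, {\sc exp2} attains the rates of entropic mirror descent in both models. On paths in a narrow network it loses $\sqrt m$ in both. On rankings it loses $\sqrt m$ under full information, but only a constant under semi-bandit feedback. The last result comes from a sharp correlation inequality for matroids with quotas. A special case is that in any weighted random perfect matching of a bipartite graph, the partners of two vertices on the same side share at most one bit of information.
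\end{abstract}

\section{Introduction.}

Online combinatorial optimization is a game of $n$ rounds on a set $\cA\subset\{0,1\}^d$ of $N\ge2$ actions, each with exactly $m$ ones. In round $t$ the player draws an action $a_t$ from a distribution $p_t$, the adversary picks $z_t\in[0,1]^d$ without seeing $a_t$, and the player loses $a_t^Tz_t$. With \emph{full information} she then observes $z_t$. With \emph{semi-bandit} feedback she observes $z_t(i)$ only when $a_t(i)=1$. The adversary may randomize and may depend on the past. The regret is
\[
R_n=\max_{a\in\cA}\ \E\sum_{t=1}^n(a_t-a)^Tz_t .
\]
We identify actions with subsets of $\{1,\dots,d\}$, and we assume that every coordinate lies in some action, since the others can be deleted.

Two strategies are standard. Mirror descent with the negative entropy keeps one weight per coordinate. On every action set its regret is at most of order
\begin{equation}\label{eq:bench}
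m\sqrt{n\log\tfrac{ed}{m}}\quad\text{(full information)},\qquad
\sqrt{mdn\log\tfrac{ed}{m}}\quad\text{(semi-bandit)},
\end{equation}
see \cite{KWK10,ABL14}. For $d\ge 2m$ and the worst action set, the first rate is minimax and the second is minimax up to its logarithm. The other strategy, {\sc exp2}, keeps one exponential weight per action (Figure~\ref{fig:exp2}). Its usual analysis gives bounds that exceed \eqref{eq:bench} by a factor $\sqrt m$.

Audibert, Bubeck, and Lugosi \cite{ABL14} proved that with full information this factor is really lost. Their action set was designed for the purpose: it contains two blocks of $d/4$ identical coordinates. This leaves open whether {\sc exp2} is suboptimal on any of the problems that motivate the model, and which property of $\cA$ decides the matter. We answer both questions.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
Parameter: $\eta>0$. Start from $\theta_1=0\in\R^d$. In round $t=1,\dots,n$:
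\begin{itemize}
\item[(a)] Draw $a_t$ from $p_t(a)\propto\exp(-a^T\theta_t)$, and let $x_t=\sum_a p_t(a)\,a$.
\item[(b)] Put $\tz_t=z_t$ (full information) or $\tz_t(i)=z_t(i)a_t(i)/x_t(i)$ (semi-bandit).
\item[(c)] Put $\theta_{t+1}=\theta_t+\eta\tz_t$.
\end{itemize}
\end{minipage}}
\caption{{\sc exp2}, with the loss estimates used in \cite{ABL14}.}\label{fig:exp2}
\end{figure}

\subsection{Motivating examples.}

We follow the three examples of \cite{ABL14} throughout.
\begin{itemize}
\item \textbf{$\mathbf m$-sets.} All subsets of size $m$ are allowed, and $d\ge2m$. More generally, $\cA$ may be the set of bases of a matroid, such as the spanning trees of a graph.
\item \textbf{Rankings.} The player fills $m$ positions with distinct items out of $M$, where $2\le m\le M$. A coordinate is a pair (position, item), so $d=mM$ and $N=M!/(M-m)!$.
\item \textbf{Paths.} A \emph{layered graph} has a source, $m-1$ inner layers and a sink, with edges only from one layer to the next. The actions are the paths from source to sink. In the \emph{complete} layered graph of width $w\ge2$, with $m\ge3$, each inner layer has $w$ vertices and all possible edges are present. Then $d=(m-2)w^2+2w$ and $N=w^{m-1}$.
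\end{itemize}
For $m$-sets, rankings and complete layered graphs, $\log N$ is of order $m\log(ed/m)$.

\subsection{Previous work.}

\begin{itemize}
\item \textbf{Full information.} Takimoto and Warmuth \cite{TW03} implemented {\sc exp2} on paths. The first rate in \eqref{eq:bench} is due to Helmbold and Warmuth \cite{HW09} for permutations and to Koolen, Warmuth, and Kivinen \cite{KWK10} in general. For $m=1$, Gravin, Peres, and Sivan \cite{GPS17} proved tight lower bounds for exponential weights. Their adversaries first oscillate and then favor one expert, and ours follow the same plan. Putta and Shetty \cite{PS19} showed that {\sc exp2} is optimal on the full hypercube, where it factorizes. Fan, Maiti, Jamieson, Ratliff, and Farina \cite{FMJRF25} showed that it is within $\sqrt{\log d}$ of optimal on every action set when the loss of each \emph{action}, rather than of each coordinate, is bounded by one. The factor $\sqrt m$ does not arise under that normalization.

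\item \textbf{Semi-bandit.} Gy\"orgy, Linder, Lugosi, and Ottucs\'ak \cite{GLLO07} studied {\sc exp2} on paths. The usual analysis gives $\sqrt{2mdn\log N}$, and we know of no earlier improvement for general matroids or for rankings. Rates of order $\sqrt{mdn}$, up to logarithms, were obtained with other strategies by Uchiya, Nakamura, and Kudo \cite{UNK10} for $m$-sets and by Kale, Reyzin, and Schapire \cite{KRS10} for rankings. The rate $\sqrt{mdn}$ for all action sets is proved in \cite{ABL14}.

\item \textbf{Correlations in random bases.} We rely on the complete log-concavity of matroid polynomials, due to Anari, Oveis Gharan, and Vinzant \cite{AOV21}; see also Br\"and\'en and Huh \cite{BH20}. The idea of deriving correlation bounds from a matrix with one positive eigenvalue is found in Huh, Schr\"oter, and Wang \cite{HSW22}, who show that $\P(i,j\in a)\le2\,\P(i\in a)\P(j\in a)$ for $i\neq j$ and a random basis $a$. No such bound holds for matchings. Alimohammadi, Anari, Shiragur, and Vuong \cite{AASV21} observed that long edges of $\Conv(\cA)$ force large covariances, which is the idea behind our Lemma~\ref{lem:edge}.
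\end{itemize}
We do not consider bandit feedback. There {\sc exp2} with suitable exploration is already known to be minimax optimal up to logarithms \cite{BCK12,CHK17}.

\subsection{Contribution and contents of the paper.}

For a fixed action set and feedback model, we study the regret of optimally tuned {\sc exp2},
\[
R_n^*=\inf_{\eta>0}\ \sup_{\text{adversaries}}R_n .
\]
We first show that two parameters of $\cA$, denoted by $V$ and $U$, govern it. As $n\to\infty$, $R_n^*$ is equivalent to $\sqrt{2nV\log N}$ with full information, and it is within a factor $\sqrt2$ of $\sqrt{2n(U+V)\log N}$ with semi-bandit feedback. The usual analysis amounts to the crude bounds $V\le m^2/4$ and $U\le md$.

Our main result concerns the bases of a matroid that contain a prescribed number of elements from each of $r$ classes. For these sets we prove
\[
V\le\frac{rm}{4}\qquad\text{and}\qquad U\le d+(r-2)m .
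\]
Thus the number of constraints multiplies the first bound, but it only adds a term to the second. Matroids are the case $r=1$, which follows quickly from \cite{AOV21}. They turn out to be exactly the action sets with the smallest possible $U$. Rankings have $r=m$, and for them both bounds are equalities. The additive bound on $U$ needs a correlation inequality that appears to be new (Lemma~\ref{lem:bit}). Table~\ref{tab} gives the outcome for the three examples.

\begin{table}[t]
\centering
\begin{tabular}{c|c|c|c|c}
 & $V$ & $U$ & Full information & Semi-bandit\\ \hline
$m$-sets & $[m/8,\,m/4]$ & $d-m$ & $1$ & $1$\\
Rankings & $m^2/4$ & $d+m(m-2)$ & $\sqrt m$ & $1$\\
Paths, width $w$ & $m^2/4$ & $d+m(wm-w-m)$ & $\sqrt m$ & $\sqrt{1+m/w}$
\end{tabular}
\caption{The last two columns give the ratio of $R_n^*$ to the rates \eqref{eq:bench} as $n\to\infty$. They are both upper and lower bounds, up to universal constants.}\label{tab}
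\end{table}

Section~\ref{sec:gen} relates the regret to $V$ and $U$ and introduces matroids with quotas. Section~\ref{sec:full} treats full information and Section~\ref{sec:semi} treats semi-bandit feedback. The adversaries are constructed in the Appendix.

\section{{\sc exp2} on a fixed action set.}\label{sec:gen}

\subsection{Two variance parameters.}

For $\theta\in\R^d$ let $p_\theta(a)\propto\exp(-a^T\theta)$ on $\cA$. With $a\sim p_\theta$, put
\[
x_\theta=\E a,\qquad P_\theta=\E aa^T,\qquad C_\theta=P_\theta-x_\theta x_\theta^T,\qquad
\Psi_\theta(i,j)=\frac{C_\theta(i,j)}{\sqrt{x_\theta(i)x_\theta(j)}} .
\]
When $\theta$ is clear we drop it and write $x_i$, $P_{ij}$, and so on. We write $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$ for the Frobenius norm, the operator norm and the sum of the singular values. The all-ones vector is $\one$, and $\one_E$ is the indicator of a set $E$.

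\begin{definition}
The variance parameters of $\cA$ are
\[
V=\sup_{\theta\in\R^d}\ \max_{z\in[0,1]^d}z^TC_\theta z,\qquad U=\sup_{\theta\in\R^d}\|\Psi_\theta\|_F^2 .
\]
\end{definition}

Since all actions have size $m$, we have $C\one=0$, and therefore
\begin{equation}\label{eq:basic}
\tr\,\Psi=d-m,\qquad \sum_{i,j}\frac{P_{ij}^2}{x_ix_j}=\|\Psi\|_F^2+m^2 .
\end{equation}
From $P_{ij}\le x_j$ and $\sum_jP_{ij}=mx_i$ we get $U+m^2\le md$. From $a^Tz\in[0,m]$ we get $V\le m^2/4$.

\begin{theorem}\label{th:upper}
For all $n$ and $\eta$, the regret of {\sc exp2} satisfies
\[
R_n\le\frac{\log N}{\eta}+\frac{\eta n}{2}\times
\begin{cases}
V&\text{with full information,}\\
\min\{U+m^2,\ e^{\eta m}(U+V)\}&\text{with semi-bandit feedback.}
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $\delta_t=\log\E_{b\sim p_t}\exp(-\eta(b-x_t)^T\tz_t)$, which is nonnegative by Jensen's inequality. The update rule reads
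\begin{equation}\label{eq:step}
\log p_{t+1}(a)-\log p_t(a)=\eta(x_t-a)^T\tz_t-\delta_t .
\end{equation}
Summing over $t$ and using that $\tz_t$ is unbiased, we obtain for every $a\in\cA$
\begin{equation}\label{eq:id}
\eta\,\E\sum_{t=1}^n(a_t-a)^Tz_t=\log N+\E\log p_{n+1}(a)+\sum_{t=1}^n\E\delta_t .
\end{equation}
It remains to bound $\E\delta_t$. We condition on the past and on $z_t$, and we drop the index $t$.

With full information, let $f(s)=\log\E_b\exp(-s(b-x)^Tz)$. Then $f(0)=f'(0)=0$ and $f''(s)=z^TC_{\theta+sz}z\le V$. Hence $\delta=f(\eta)\le\eta^2V/2$.

With semi-bandit feedback, the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives $\delta\le\frac{\eta^2}{2}\tz^TP\tz$. By \eqref{eq:basic},
\[
\E\,\tz^TP\tz=\sum_{i,j}z_iz_j\frac{P_{ij}^2}{x_ix_j}\le U+m^2 .
\]
For the other bound, note that $y=\eta(b-x)^T\tz\ge-\eta x^T\tz\ge-\eta m$. Thus $e^{-y}\le1-y+e^{\eta m}y^2/2$, and $\delta\le\frac{\eta^2}{2}e^{\eta m}\tz^TC\tz$. Finally,
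\begin{equation}\label{eq:var}
\E\,\tz^TC\tz=\sum_{i,j}z_iz_j\frac{C_{ij}P_{ij}}{x_ix_j}=\sum_{i,j}z_iz_j\Psi_{ij}^2+z^TCz\le U+V .
\end{equation}
\end{proof}

An adversary can hold {\sc exp2} near any $p_\theta$ for almost the whole game. For this reason the suprema over $\theta$ lose nothing, as the next theorem shows.

\begin{theorem}\label{th:exact}
Fix any action set. With full information,
\[
\lim_{n\to\infty}\frac{R_n^*}{\sqrt{2n\log N}}=\sqrt V .
\]
With semi-bandit feedback,
\[
\sqrt{\max(U,V)}\le\liminf_{n\to\infty}\frac{R_n^*}{\sqrt{2n\log N}}\le\limsup_{n\to\infty}\frac{R_n^*}{\sqrt{2n\log N}}\le\sqrt{U+V}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:exact}. To bound $V$ and $U$ from below we use the edges of the polytope $\Conv(\cA)$. The \emph{length} of an edge $[a,b]$ is $\|a-b\|_1/2$.

\begin{lemma}\label{lem:edge}
If $\Conv(\cA)$ has an edge of length $\ell$, then $V\ge\ell^2/4$ and $U\ge d-m+\ell(\ell-1)$.
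\end{lemma}

\begin{proof}
Let $[a,b]$ be the edge, and let $c\in\R^d$ be a cost vector whose only minimizers in $\cA$ are $a$ and $b$. As $s\to\infty$, $p_{sc}$ tends to the uniform law on $\{a,b\}$. The choice $z=a$ gives $V\ge\ell^2/4$.

Now perturb $c$ slightly so that all actions have distinct costs. We may assume that $a$ is the cheapest and $b$ is the second cheapest. Let $a^{(i)}$ be the cheapest action containing $i$. For $\theta=sc$ and $s\to\infty$ we have $x_i/p_\theta(a^{(i)})\to1$. If $a^{(i)}=a^{(j)}$, then $P_{ij}\ge p_\theta(a^{(i)})$, and so $P_{ij}^2/(x_ix_j)\to1$. This applies when $i=j$, when $i,j\in a$, and when $i,j\in b\setminus a$. By \eqref{eq:basic}, $U+m^2\ge d+m(m-1)+\ell(\ell-1)$.
\end{proof}

\subsection{Matroids with quotas.}

\begin{definition}
We call $\cA$ a matroid with $r$ quotas if there are a matroid of rank $m$ on $\{1,\dots,d\}$, a partition $E_1,\dots,E_r$ of the coordinates, and positive integers $k_1,\dots,k_r$ with sum $m$, such that $\cA$ is the set of bases $a$ with $|a\cap E_u|=k_u$ for all $u$.
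\end{definition}

For $r=1$ the quota is vacuous and $\cA$ is the set of all bases. For rankings, take as bases the sets of $m$ pairs (position, item) with distinct items, and require one pair for each position. Perfect matchings of any bipartite graph arise in the same way. So do the arborescences of a rooted digraph, which are the spanning trees with one arc entering each non-root vertex.

We use the following known result.

\begin{theorem}[\cite{AOV21}; see also \cite{BH20}]\label{th:aov}
Let $g(y)=\sum_B\prod_{i\in B}y_i$, where $B$ ranges over the bases of a matroid of rank $m$ on $\{1,\dots,d\}$. Then $\log g$ is concave on $(0,\infty)^d$. If $m\ge2$ and $v_3,\dots,v_m\in[0,\infty)^d$, then the Hessian of the quadratic form $\partial_{v_3}\cdots\partial_{v_m}g$ has at most one positive eigenvalue.
\end{theorem}

Call a matrix $Q$ \emph{hyperbolic} if it is symmetric, has nonnegative entries, and has at most one positive eigenvalue. Such a matrix is not positive definite on any plane. Hence, whenever $h^TQh>0$,
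\begin{equation}\label{eq:rcs}
f^TQf\le\frac{(f^TQh)^2}{h^TQh}\qquad\text{for all }f\in\R^d .
\end{equation}

Fix $\theta$. Take $m$ \emph{slots}, of which $k_u$ are reserved for the class $E_u$. Draw $a\sim p_\theta$ and place its elements of each class in the slots of that class, in uniformly random order. Let $I_s$ be the element in slot $s$. If $s$ is a slot of class $u$, then $\P(I_s=i)=x_i/k_u$ for $i\in E_u$.

\begin{lemma}\label{lem:slots}
Let $\cA$ be a matroid with quotas.
\begin{itemize}
\item[(i)] For two distinct slots $s,s'$ of classes $u,u'$, possibly equal, there is a hyperbolic $d\times d$ matrix $Q$ with $\P(I_s=i,I_{s'}=j)=Q_{ij}$ for all $i\in E_u$ and $j\in E_{u'}$.
\item[(ii)] If $f\in\R^d$ is supported on $E_u$ and $s$ is a slot of class $u$, then
\[
f^TCf\le k_u\Var f(I_s)\le\sum_ix_if_i^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $v_s(i)=e^{-\theta(i)}$ if $i$ is in the class of slot $s$, and $v_s(i)=0$ otherwise. The derivative $\partial_{i_1}\cdots\partial_{i_m}g$ equals one if $i_1,\dots,i_m$ form a basis and zero otherwise. Therefore
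\[
\P(I_1=i_1,\dots,I_m=i_m)\ \propto\ v_1(i_1)\cdots v_m(i_m)\,\partial_{i_1}\cdots\partial_{i_m}g .
\]
Say $s=1$ and $s'=2$, and sum over $i_3,\dots,i_m$. This gives (i) with $Q_{ij}$ proportional to $e^{-\theta(i)}H_{ij}e^{-\theta(j)}$, where $H$ is the Hessian in Theorem~\ref{th:aov}.

For (ii), take two distinct slots of class $u$, if there are any. Then $\one_{E_u}^TQ\one_{E_u}=1$, and \eqref{eq:rcs} with $h=\one_{E_u}$ says that $f(I_s)$ and $f(I_{s'})$ have nonpositive covariance. The first inequality follows, because $a^Tf$ is the sum of $f(I_s)$ over the $k_u$ slots of the class. The second one bounds the variance by the second moment.
\end{proof}

\section{Full information.}\label{sec:full}

\begin{theorem}\label{th:full}
If $\cA$ is a matroid with $r$ quotas, then $V\le rm/4$. With full information and $\eta=\sqrt{8\log N/(rmn)}$,
\[
R_n\le\sqrt{\frac{rmn\log N}{2}}\le m\sqrt{\frac{rn}{2}\log\frac{ed}{m}} .
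\]
\end{theorem}

\begin{proof}
Write $z\in[0,1]^d$ as the sum of its restrictions $z^u$ to the classes. Lemma~\ref{lem:slots}(ii) gives $\Var(a^Tz^u)\le k_u/4$. Hence $\sqrt{z^TCz}\le\sum_u\sqrt{k_u}/2\le\sqrt{rm}/2$. Now apply Theorem~\ref{th:upper} and $N\le(ed/m)^m$.
\end{proof}

In particular {\sc exp2} attains the first rate in \eqref{eq:bench} on every matroid. The matching minimax lower bound uses $m$ parallel expert problems \cite{ABL14}, which form a matroid. So {\sc exp2} is minimax optimal over this class. For $m$-sets, take $\theta=0$ and let $z$ have $\lfloor d/2\rfloor$ ones and zeros elsewhere. Then $a^Tz$ is hypergeometric with variance at least $m(d-m)/(4d)\ge m/8$, so $m/8\le V\le m/4$.

The other two examples are at the opposite extreme, because of the following property:
\begin{equation}\label{eq:pair}
\text{there are disjoint actions $a,b$ whose union contains no other action.}
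\end{equation}
For rankings, take a list and its cyclic shift. For paths, take two paths with no common inner vertex. Under \eqref{eq:pair}, the segment $[a,b]$ is an edge of length $m$, so $V=m^2/4$ by Lemma~\ref{lem:edge}. Theorem~\ref{th:exact} then gives
\[
R_n^*\sim m\sqrt{\frac{n\log N}{2}} .
\]
This is the classical bound for $N$ unrelated experts with losses in $[0,m]$, including its constant. The same order is already reached at polynomial horizons.

\begin{theorem}\label{th:finite}
Assume \eqref{eq:pair}, and let $n\ge64m^2\log N$ be even. With full information,
\[
R_n^*\ge\frac{m}{60}\sqrt{n\log N}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:finite}.

One can also evaluate $V$ for each individual graph. The symmetric difference of two perfect matchings, or of two paths in a layered graph, splits into cycles. Each cycle has two \emph{sides} with the same number of edges, one side from each action. Let $D$ be the maximum over $a,b\in\cA$ of $\sum_j\ell_j^2$, where $2\ell_1,2\ell_2,\dots$ are the lengths of these cycles.

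\begin{theorem}\label{th:graph}
If $\cA$ is the set of perfect matchings of a graph, or the set of paths of a layered graph, then $D/4\le V\le D/2$.
\end{theorem}

\begin{proof}
We use the standard switching argument for two superposed matchings. The actions contained in $a\cup b$ are exactly those obtained by keeping $a\cap b$ and choosing one side of each cycle. Let $a,b$ be independent with law $p_\theta$. The product $p_\theta(a)p_\theta(b)$ depends only on $a+b$. So, given $a+b$, the sides taken by $a$ are independent and uniform, and $2z^TCz=\E((a-b)^Tz)^2\le D$.

Conversely, take a pair $a,b$ attaining $D$. Let $\theta$ vanish on $a\cup b$ and tend to $+\infty$ elsewhere. In the limit the sides are independent and uniform, and $z=a$ gives variance $D/4$.
\end{proof}

\section{Semi-bandit feedback.}\label{sec:semi}

Let $\Psi_{uu'}$ be the block of $\Psi$ indexed by $E_u\times E_{u'}$. Lemma~\ref{lem:slots}(ii) says that $\|\Psi_{uu}\|_{op}\le1$. Since $\Psi$ is positive semidefinite, this gives $\|\Psi\|_{op}\le r$ and $U\le r(d-m)$. For rankings that is just the trivial bound, and the operator norm really can approach $m$. What we show is that each off-diagonal block has few large singular values.

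\begin{lemma}\label{lem:bit}
Let $Q$ be hyperbolic and let $E,F$ be disjoint sets of indices. Suppose that $(Q_{ij})_{i\in E,j\in F}$ is a probability distribution with positive marginals $\pi$ and $\pi'$. Then the $E\times F$ matrix
\[
S_{ij}=\frac{Q_{ij}-\pi_i\pi'_j}{\sqrt{\pi_i\pi'_j}}
\]
satisfies $\|S\|_*\le1$.
\end{lemma}

\begin{proof}
We begin with two normalizations. For $T=I+\epsilon\one\one^T$ with $\epsilon>0$, the matrix $TQT$ is hyperbolic and has positive entries. Rescaling it and letting $\epsilon\to0$, we see that it suffices to treat matrices $Q$ with positive entries. Next, multiply the rows and columns in $E$ by $\lambda>0$ and those in $F$ by $1/\lambda$. This preserves hyperbolicity and does not change the block $E\times F$. By the choice of $\lambda$ we may therefore assume
\[
\one_E^TQ\one_E=\one_F^TQ\one_F=\rho>0,\qquad\one_E^TQ\one_F=1 .
\]

Put $\alpha=Q\one_E$, $\beta=Q\one_F$ and $v=(\alpha+\beta)/\sqrt{2+2\rho}$. By \eqref{eq:rcs} with $h=\one_E+\one_F$, the matrix $G=vv^T-Q$ is positive semidefinite. Moreover $G_{ii}\le v_i^2$, because $Q_{ii}\ge0$. The vector $f=\one_E-\one_F$ satisfies $v^Tf=0$. Hence $Gf=\beta-\alpha$ and $f^TGf=2-2\rho$. The Cauchy--Schwarz inequality for $G$ gives
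\[
(\alpha_i-\beta_i)^2\le G_{ii}\,f^TGf\le(2-2\rho)v_i^2 .
\]
Subtracting this from $(\alpha_i+\beta_i)^2=(2+2\rho)v_i^2$, we find
\begin{equation}\label{eq:key}
v_i^2\le\alpha_i\beta_i/\rho\qquad\text{for all }i .
\end{equation}

Write $G_{ij}=\xi_i^T\xi_j$, and put $X_i=(v_i,\xi_i)$ and $Y_j=(v_j,-\xi_j)$. Then $Q_{ij}=X_i^TY_j$ and $\|X_i\|_2^2=\|Y_i\|_2^2\le2v_i^2$. For $i\in E$ we have $\beta_i=\pi_i$, and $\sum_{i\in E}\alpha_i=\rho$. Thus \eqref{eq:key} yields
\[
\sum_{i\in E}\frac{\|X_i\|_2^2}{\pi_i}\le\frac2\rho\sum_{i\in E}\alpha_i=2,
\qquad\text{and symmetrically}\qquad
\sum_{j\in F}\frac{\|Y_j\|_2^2}{\pi'_j}\le2 .
\]
So the matrix $\overline S_{ij}=Q_{ij}/\sqrt{\pi_i\pi'_j}$ is a product of two matrices of Frobenius norm at most $\sqrt2$, and $\|\overline S\|_*\le2$.

Finally, $\overline S=\sqrt{\pi}\sqrt{\pi'}^{\,T}+S$, where the unit vectors $\sqrt\pi$ and $\sqrt{\pi'}$ satisfy $S^T\sqrt\pi=0$ and $S\sqrt{\pi'}=0$. Hence $\|\overline S\|_*=1+\|S\|_*$, which proves the lemma.
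\end{proof}

The singular values of $S$ are the canonical correlations of the pair $(i,j)$. By Jensen's inequality, the mutual information of the pair is at most $\log(1+\|S\|_F^2)\le\log2$. Together with Lemma~\ref{lem:slots}(i), this shows that \emph{the items in two given positions of a ranking drawn from $p_\theta$ share at most one bit of information}, whatever $\theta$, $m$ and $M$ are. The same holds for two vertices on the same side in a weighted perfect matching of any bipartite graph. The two perfect matchings of an even cycle attain this bound.

We can now prove the main result.

\begin{theorem}\label{th:main}
If $\cA$ is a matroid with $r$ quotas, then
\[
U\le d+(r-2)m .
\]
With semi-bandit feedback, for every $n$ and a suitable $\eta$,
\[
R_n\le\sqrt{2(d+2m^2)\,n\log N}.
\]
If $r=1$, then a suitable $\eta$ gives $R_n\le\sqrt{2dn\log N}$.
\end{theorem}

\begin{proof}
Fix $\theta$. The eigenvalues of the diagonal blocks of $\Psi$ lie in $[0,1]$, so
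\[
\sum_u\|\Psi_{uu}\|_F^2\le\tr\,\Psi=d-m .
\]
Let $u\neq u'$. Since $\Psi$ is positive semidefinite,
\[
\|\Psi_{uu'}\|_{op}^2\le\|\Psi_{uu}\|_{op}\|\Psi_{u'u'}\|_{op}\le1 .
\]
Take $Q$ from Lemma~\ref{lem:slots}(i) for one slot of each class, and define $\pi,\pi',S$ as in Lemma~\ref{lem:bit} with $E=E_u$ and $F=E_{u'}$. Slots of the same class are exchangeable. So for $i\in E_u$ and $j\in E_{u'}$ we have $P_{ij}=k_uk_{u'}Q_{ij}$, $x_i=k_u\pi_i$ and $x_j=k_{u'}\pi'_j$. It follows that $\Psi_{uu'}=\sqrt{k_uk_{u'}}\,S$, and Lemma~\ref{lem:bit} gives
\[
\|\Psi_{uu'}\|_F^2\le\|\Psi_{uu'}\|_{op}\|\Psi_{uu'}\|_*\le\sqrt{k_uk_{u'}}\le\frac{k_u+k_{u'}}{2}.
\]
The sum of the right-hand side over ordered pairs $u\ne u'$ is $(r-1)m$. This proves the bound on $U$. Since $r\le m$, we have $U+m^2\le d+2m^2$, and the first regret bound follows from Theorem~\ref{th:upper}.

Now let $r=1$. Put $y_t(i)=e^{-\theta_t(i)}$, so that $\delta_t=\log g(y_{t+1})-\log g(y_t)+\eta x_t^T\tz_t$. We have $y_t(i)\,\partial_i\log g(y_t)=x_t(i)$. The concavity of $\log g$ therefore gives
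\[
\delta_t\le\sum_ix_t(i)\big(e^{-\eta\tz_t(i)}-1+\eta\tz_t(i)\big)\le\frac{\eta^2}{2}\sum_ix_t(i)\tz_t(i)^2 .
\]
Hence $\E\delta_t\le\eta^2d/2$, and we conclude with \eqref{eq:id}.
\end{proof}

The bound on $U$ is attained both for $r=1$ and for $r=m$.

\begin{corollary}\label{cor}
\begin{itemize}
\item[(i)] Every action set satisfies $U\ge d-m$. Equality holds if and only if $\cA$ is the set of bases of a matroid.
\item[(ii)] For rankings, $U=d+m(m-2)$. With semi-bandit feedback, for every $n$,
\[
R_n^*\le\sqrt{6mdn\log(d/m)} .
\]
\end{itemize}
\end{corollary}

\begin{proof}
By a theorem of Gelfand, Goresky, MacPherson, and Serganova \cite{GGMS87}, $\cA$ is the set of bases of a matroid if and only if every edge of $\Conv(\cA)$ has length one. So (i) follows from Lemma~\ref{lem:edge} and Theorem~\ref{th:main}. For (ii), use the same two results with $\ell=r=m$, together with $m^2\le d$ and $N\le(d/m)^m$.
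\end{proof}

The regret bound in (ii) is $\sqrt3$ times the one proved in \cite{ABL14} for entropic mirror descent. For permutations ($M=m$) we have $U+V\le9V$. By Theorem~\ref{th:exact}, showing {\sc exp2} all $m^2$ losses rather than $m$ of them then lowers its asymptotic worst-case regret by a factor of at most three.

Theorem~\ref{th:main} also gives the second rate in \eqref{eq:bench} for spanning trees of any graph, and for arborescences of the complete digraph, where $d=m^2$. In both cases the matrix-tree theorem computes $x_t$ and allows sampling from $p_t$, so no projection onto $\Conv(\cA)$ is needed.

Paths behave differently, because a single vertex can carry $\log_2w$ bits across the network.

\begin{theorem}\label{th:paths}
For the paths of a layered graph whose inner layers have $w$ vertices each,
\[
U\le d+m(wm-w-m).
\]
Equality holds if there are $w$ paths no two of which share an inner vertex.
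\end{theorem}

\begin{proof}
Under $p_\theta$, the vertices $Z_0,\dots,Z_m$ of the path form a Markov chain. Let $1\le s\le t\le m-1$. Let $i$ be an edge entering a vertex $y$ of layer $s$, and let $j$ be an edge leaving a vertex $y'$ of layer $t$. By the Markov property,
\[
\frac{P_{ij}^2}{x_ix_j}=\P(i\in a\mid Z_s=y)\ \frac{\P(Z_s=y,Z_t=y')^2}{\P(Z_s=y)\,\P(Z_t=y')}\ \P(j\in a\mid Z_t=y').
\]
Summing over all edges $i$ entering layer $s$ and all edges $j$ leaving layer $t$ gives
\[
\chi_{st}=\sum_{y,y'}\P(Z_t=y'\mid Z_s=y)\,\P(Z_s=y\mid Z_t=y')\le w .
\]
Two distinct edges entering the same layer never occur together. By \eqref{eq:basic},
\[
\|\Psi\|_F^2+m^2=d+2\sum_{s\le t}\chi_{st}\le d+wm(m-1).
\]
Given $w$ disjoint paths, let $\theta$ vanish on them and tend to $+\infty$ elsewhere. Then $p_\theta$ tends to the uniform law on these paths, and every $\chi_{st}$ tends to $w$.
\end{proof}

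For the complete layered graph, $U$ is thus of order $d(1+m/w)$, and $V\le U$. This completes Table~\ref{tab}: {\sc exp2} matches the second rate in \eqref{eq:bench} exactly when the width is at least a constant fraction of the depth.

Two questions remain. First, our semi-bandit lower bounds are asymptotic and use an adaptive adversary, and we have no counterpart of Theorem~\ref{th:finite} in that model. Second, a matroid with quotas is the set of common bases of two matroids, one of which is a partition matroid. We do not know whether $U\le d+m(m-2)$ holds for the common bases of two arbitrary matroids. Our proof needs the partition in order to define the slots.

\appendix

\section{Proof of Theorem \ref{th:exact}.}\label{app:exact}

The upper bounds follow from Theorem~\ref{th:upper} by optimizing $\eta$, which then tends to zero. We prove the lower bounds for both feedback models at once.

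For a law $p$ on $\cA$ with full support and covariance $C$, let $\Gamma(p,z)=\E\,\tz^TC\tz$, where $\tz$ is the estimate of $z$ formed after one draw from $p$. Fix $p^*=p_{\theta^*}$ with mean $x^*$. Fix a random vector $\zeta\in[0,1]^d$ with finitely many values, such that $\E\zeta$ is a multiple of $\one$, and put $\gamma=\E\,\Gamma(p^*,\zeta)$. We show that
\begin{equation}\label{eq:goal}
\liminf_{n\to\infty}R_n^*/\sqrt n\ge\sqrt{2\gamma\log N}.
\end{equation}
This is enough. Indeed, if $\zeta$ is uniform on $\{z,\one-z\}$, then $\gamma\ge z^TC_{\theta^*}z$ in both models, by $C\one=0$ and \eqref{eq:var}. If $\zeta=\one$, then $\gamma=\|\Psi_{\theta^*}\|_F^2$ in the semi-bandit model.

\medskip\noindent{\em First step: three observations.}

Write $\E_t$ for expectation given the first $t-1$ rounds. The proof of Theorem~\ref{th:upper} shows that, in both models,
\begin{equation}\label{eq:delta}
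\E_t\delta_t\le\eta^2md/2 .
\end{equation}

Next, for every $\theta'$ there is a constant $L$ such that
\begin{equation}\label{eq:lip}
\|p_\theta-p_{\theta'}\|_1\le L\|x_\theta-x_{\theta'}\|_1\qquad\text{for all }\theta .
\end{equation}
To see this, note that $p_\theta$ depends only on the projection of $\theta$ onto the span $W$ of $\cA-\cA$. On $W$, the map $\theta\mapsto x_\theta$ has the negative definite differential $-C_\theta$. So it is injective, and it has a smooth inverse on a neighborhood of $x_{\theta'}$ in the affine hull of $\cA$. This gives \eqref{eq:lip} for $x_\theta$ near $x_{\theta'}$. Elsewhere we use that the left-hand side is at most $2$.

Finally, fix $a^\circ\in\cA$ and put $z^\circ=\one-a^\circ$ and $\psi_t=-\log p_t(a^\circ)$. Under $z^\circ$, the action $a^\circ$ has loss and estimated loss zero, and every other action has loss at least one. So in a round with $z_t=z^\circ$,
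\begin{equation}\label{eq:psi}
\psi_{t+1}\le\psi_t,\qquad(x_t-a^\circ)^Tz_t\ge1-e^{-\psi_t}\ge\frac{\psi_t}{1+\psi_t}.
\end{equation}

\medskip\noindent{\em Second step: the learning rate must be of order $n^{-1/2}$.}

Let the adversary always play $z^\circ$. Then \eqref{eq:psi} gives $R_n\ge n\,\E\psi_{n+1}/(1+\log N)$, and \eqref{eq:id} gives $\eta R_n\ge\log N-\E\psi_{n+1}$. Therefore
\begin{equation}\label{eq:small}
R_n\ge\frac{\log N}{\eta+(1+\log N)/n}.
\end{equation}

Now let the adversary pick $z_t$ uniformly among $a^\circ$, $z^\circ$, and the indicator of $\{i:x_t(i)>x_1(i)\}$. The vector $x_1$ is an average of actions, and $(x_t-x_1)^T\one=0$. Using \eqref{eq:lip} with $\theta'=0$,
\[
R_n\ge\E\sum_{t=1}^n(x_t-x_1)^Tz_t=\frac16\sum_{t=1}^n\E\|x_t-x_1\|_1\ge\frac1{6L}\sum_{t=1}^n\E\|p_t-p_1\|_1 .
\]
Suppose that $\|p_t-p_1\|_1\le1/(2N)$, so that each action has probability at least $1/(2N)$. With conditional probability at least $1/(6N)$ we then have $z_t=z^\circ$ and $a_t\ne a^\circ$. On this event $a_t^T\tz_t\ge1$, and hence
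\[
p_{t+1}(a^\circ)\ge\frac{p_t(a^\circ)}{1-p_t(a_t)(1-e^{-\eta})}\ge p_t(a^\circ)+\frac{1-e^{-\eta}}{4N^2}.
\]
It follows that $\|p_t-p_1\|_1+\E_t\|p_{t+1}-p_1\|_1\ge(1-e^{-\eta})/(24N^3)$. This also holds trivially when $\|p_t-p_1\|_1>1/(2N)$. Thus
\begin{equation}\label{eq:large}
R_n\ge\frac{\lfloor n/2\rfloor(1-e^{-\eta})}{144LN^3}.
\end{equation}

From now on let $\eta=\eta_n$ be a learning rate with worst-case regret at most $R_n^*+1=O(\sqrt n)$. By \eqref{eq:small} and \eqref{eq:large}, there are constants $c_1,c_2>0$ with $c_1\le\eta\sqrt n\le c_2$ for all large $n$. Implied constants below may depend on everything except $n$.

\medskip\noindent{\em Third step: holding $p_t$ near $p^*$.}

Fix $\epsilon\in(0,1)$. Put $n'=\lfloor(1-\epsilon)n\rfloor$, $K=\log N+c_2^2md/2$ and $\Phi_t=\sum_ap^*(a)\log(p^*(a)/p_t(a))$. Let $\tau$ be the smaller of $n'+1$ and the first $t$ with $\Phi_t>K/\epsilon$. Since $\Phi_1\le\log N$, we have $\tau\ge2$ for large $n$. The adversary plays as follows.
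\begin{itemize}
\item For $t<\tau$, with probability $\epsilon$ it plays the indicator of $\{i:x_t(i)>x^*(i)\}$. Otherwise it plays a fresh copy of $\zeta$.
\item For $t\ge\tau$ it plays $z^\circ$.
\end{itemize}
Averaging \eqref{eq:step} over $a\sim p^*$ gives $\Phi_{t+1}-\Phi_t=\delta_t-\eta(x_t-x^*)^T\tz_t$. Since $(x_t-x^*)^T\E\zeta=0$, inequality \eqref{eq:delta} shows that for $t<\tau$,
\[
\E_t\Phi_{t+1}-\Phi_t\le\frac{\eta^2md}{2}-\frac{\epsilon\eta}{2}\|x_t-x^*\|_1 .
\]
Summing up to the bounded stopping time $\tau$, we get
\[
\E\Phi_\tau+\frac{\epsilon\eta}{2}\,\E\sum_{t<\tau}\|x_t-x^*\|_1\le K .
\]
Both terms are nonnegative. Markov's inequality and \eqref{eq:lip} therefore give
\begin{equation}\label{eq:hold}
\P(\tau\le n')\le\epsilon,\qquad\E\sum_{t<\tau}\|p_t-p^*\|_1=O(\sqrt n).
\end{equation}

For $t<\tau$ we have $p^*(a)\log(1/p_t(a))\le K/\epsilon+\log N$ for every $a$. So there is a $\kappa>0$, independent of $n$, such that all $p_t(a)$, all $p^*(a)$ and all $x_t(i)$ are at least $\kappa$. In particular $\tz_t$ is bounded, and Taylor's formula gives
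\[
\delta_t=\frac{\eta^2}{2}\tz_t^TC_{\theta_t}\tz_t+O(\eta^3).
\]
Moreover, $p\mapsto\E\,\Gamma(p,\zeta)$ is Lipschitz on $\{p:\min_ap(a)\ge\kappa\}$. Since $\delta_t\ge0$, we may discard the rounds in which $\zeta$ is not played. Using \eqref{eq:hold},
\begin{equation}\label{eq:gaps}
\sum_{t=1}^n\E\delta_t\ge(1-\epsilon)\frac{\eta^2}{2}\Big(\gamma\,\E(\tau-1)-O(\sqrt n)\Big)-O(n\eta^3)\ge(1-\epsilon)^3\frac{\gamma\eta^2n}{2}-o(1).
\end{equation}

\medskip\noindent{\em Fourth step: the final phase.}

We have $\psi_\tau\le\psi_{\tau-1}+\eta m/\kappa\le K'$ for a constant $K'$. By \eqref{eq:psi}, $\psi_t\le K'$ for all $t\ge\tau$. For $t>n'$, the relations \eqref{eq:step}, \eqref{eq:delta} and \eqref{eq:psi} now give
\[
\E\psi_{t+1}\le\Big(1-\frac{\eta}{1+K'}\Big)\E\psi_t+\frac{\eta^2md}{2}.
\]
Hence $\E\psi_{n+1}\le K'\exp(-\epsilon\eta n/(1+K'))+O(\eta)=o(1)$. Inserting this and \eqref{eq:gaps} in \eqref{eq:id} with $a=a^\circ$, we obtain
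\[
R_n^*+1\ge\frac{\log N-o(1)}{\eta}+(1-\epsilon)^3\frac{\gamma\eta n}{2}\ge(1-o(1))\sqrt{2(1-\epsilon)^3\gamma n\log N}.
\]
Letting $n\to\infty$ and then $\epsilon\to0$ proves \eqref{eq:goal}.

\section{Proof of Theorem \ref{th:finite}.}\label{app:finite}

As in \cite{ABL14}, we use a constant adversary when $\eta$ is small and an alternating one when it is large. Let $\eta_0=m^{-1}\sqrt{\log N/n}$. The assumption on $n$ says that $\log N\le\eta_0n/8$.

If $\eta\le\eta_0$, then $(1+\log N)/n\le3\log N/n\le\eta_0$. So \eqref{eq:small} gives $R_n\ge\log N/(2\eta_0)=\frac m2\sqrt{n\log N}$.

If $\eta>\eta_0$, take $a,b$ from \eqref{eq:pair} and play $\one-a$ in odd rounds and $\one-b$ in even rounds. Over two rounds, $a$ and $b$ lose $m$ each, and every other action loses at least $m+1$. Hence $p_{n+1}(a)\ge1/N$, and \eqref{eq:id} gives $\eta R_n\ge\sum_t\delta_t$.

Consider a round $t=2j+1\le n$ with $j\ge n/8$. There are at least $n/4$ such rounds. In each of them $e^{-\eta j}\le1/N$, so $p_t(a)=p_t(b)\ge1/3$. Thus $p_t$ is a mixture of the uniform law on $\{a,b\}$, with weight $2/3$, and some other law. By the concavity of the logarithm, and Jensen's inequality for the second component,
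\[
\delta_t\ge\tfrac23\log\cosh(\eta m/2).
\]
The function $\eta\mapsto\eta^{-1}\log\cosh(\eta m/2)$ is increasing, and $\log\cosh y\ge0.4y^2$ on $[0,1]$. Therefore
\[
R_n\ge\frac{n}{6\eta_0}\log\cosh\frac{\eta_0m}{2}\ge\frac{n\eta_0m^2}{60}=\frac{m}{60}\sqrt{n\log N}.
\]

\end{document}
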